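# Random Sufficient Matrices: Thresholds, Generating and Testing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sufficiency of $G+tI$ as $n\to\infty$, where $G$ is an $n\times n$ matrix with independent, identically distributed, centered subgaussian entries of variance $1/n$. We prove that sufficiency has a sharp threshold in $t$, which stays strictly below the threshold $\sqrt2$ of positive semidefiniteness. For Gaussian entries, it is asymptotically between $1.02$ and $1.3$. With high probability, the handicap is bounded independently of $n$ at any fixed distance above the threshold, while for fixed $t<\sqrt2$ no diagonal rescaling makes the matrix positive semidefinite. A Gaussian low-rank model has threshold exactly $1/\pi$, and near this value its handicap is arbitrarily large under every rescaling. We also show that the rescaled positive semidefinite matrices fill at most an $e^{-cn^2}$ fraction of the solid angle of the sufficient cone for large $n$. Finally, assuming the conjectured hardness of a spiked Wishart detection problem, no polynomial time test certifies with high probability that the Gaussian matrix $G+tI$ is sufficient, for any fixed $t<\sqrt2$.

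**Keywords** Sufficient matrices · Handicap · Linear complementarity problems · Random matrices · Average-case complexity

## 1 Introduction

Sufficient matrices extend the theory of linear complementarity problems (LCPs) beyond positive semidefinite (PSD) matrices. Interior point algorithms (IPAs) solve such LCPs in time polynomial in the input size and in a parameter of the matrix, its handicap [13, 20]. It is natural to ask how much is gained by this extension, and where large examples of the additional matrices can be found.

E.-Nagy, Illés, Povh, Varga and Žerovnik [9] describe two sources of examples. The first is a list of construction rules. The second is to add a multiple of the identity to a random integer matrix. Their random examples have order at most 10, and the available tests of sufficiency take exponential time. They leave open how to construct medium and large sufficient matrices.

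The construction rules have a limitation. Let $\mathcal H$ be the class of matrices that become PSD after a positive rescaling of the rows [8]. It contains the triangular examples with exponential handicap, and the rules never leave it. E.-Nagy and Végh [10] showed that LCPs can be solved in time polynomial in the input size and in the *optimized* handicap, which vanishes on $\mathcal H$. They also gave $3\times3$ matrices with arbitrarily large optimized handicap. Ma, Végh and Vladu [15] proved that deciding sufficiency is co-NP-complete.

These examples and reductions use specially designed matrices. For large random matrices, the only criterion we know of is positive definiteness. It is used, for example, to prove uniqueness of equilibria in random Lotka–Volterra systems [6].

We show that this criterion misses a whole interval of shifts. Our results cover every centered subgaussian entry distribution, including the uniform distribution on $\{-10,\dots,10\}$, the range used in [9]. For Gaussian entries of variance $1/n$ and fixed $t$, the following holds with probability tending to one.

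| Shift | The matrix $G+tI$ |
|---|---|
| $t<1.02$ | is not sufficient |
| $1.3\le t<\sqrt2$ | is sufficient with bounded handicap, but is not in $\mathcal H$ |
| $t>\sqrt2$ | is positive definite |

The middle row gives dense sufficient matrices of arbitrarily large order without any testing. Under an average-case hypothesis of Bandeira, Kunisky and Wein [2], efficient certification of these matrices is in fact impossible. The method also shows that almost all sufficient matrices of large order lie outside $\mathcal H$.

The main difficulty is that the least shift making a matrix sufficient is not a Lipschitz function of the matrix. We overcome it by a deterministic result, Theorem 3.1, which turns an approximate certificate of non-sufficiency into an exact one. Further ingredients are Gordon's comparison inequality [12, 19], the separation of sparse and spread vectors as in [17], and the planting technique of [2], which we adapt to nonsymmetric matrices.

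Section 2 collects definitions and known results. Section 3 proves that the threshold is sharp and bounds the handicap. Section 4 locates the threshold, gives a generator with large optimized handicap, and compares the sizes of the matrix classes. Section 5 deals with testing.

**Notation** We write $x\circ y$ for the componentwise product, $a_\pm=\max\{\pm a,0\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. The vector $x_{\mathcal J}$ agrees with $x$ on $\mathcal J$ and is zero elsewhere. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Constants never depend on $n$, but may depend on the entry distribution.

## 2 Matrix Classes and Random Matrices

We call a matrix $M$, not necessarily symmetric, PSD if $x^TMx\ge0$ for all $x$. It belongs to $\mathcal P$ (to $\mathcal P_0$) if its principal minors are positive (nonnegative). We use the following classical facts [7].

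- $M\in\mathcal P$ if and only if $x\circ Mx\le0$ implies $x=0$.
- $M\notin\mathcal P_0$ if and only if some $x\ne0$ has $x_i(Mx)_i<0$ whenever $x_i\ne0$.
- If $M\in\mathcal P_0$, then $M+\varepsilon I\in\mathcal P$ for all $\varepsilon>0$.

**Definition 2.1** The *handicap* $\hat\kappa(M)$ is the least $\kappa\ge0$ such that
$$x^TMx+4\kappa\sum_i\big(x_i(Mx)_i\big)_+\ge0\quad\text{for all }x,\tag{1}$$
and is infinite if no such $\kappa$ exists. The *optimized handicap* is $\hat\kappa^\star(M)=\inf_D\hat\kappa(DM)$, where $D$ ranges over the positive diagonal matrices. We write $M\in\mathcal H$ if $DM$ is PSD for some such $D$.

The sufficient matrices are exactly those with finite handicap [20]. Their class $\mathcal P_*$ satisfies $\mathcal P\cup\mathcal H\subseteq\mathcal P_*\subseteq\mathcal P_0$.

The rules of [9, Sect. 3] preserve $\mathcal H$. This is immediate for submatrices, rearrangement, scaling, sign reversal, shifting and block diagonal sums. Principal pivoting preserves the set of vectors $x\circ Mx$. For blowing and duplication, use $\operatorname{diag}(D,D)$. The other rules are derived from these, or produce PSD, rank one or triangular sufficient matrices, all of which lie in $\mathcal H$.

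### 2.1 The Random Model

Fix a subgaussian random variable $\xi$ with mean 0 and variance 1. Let $G$ have entries $\xi_{ij}/\sqrt n$, where the $\xi_{ij}$ are independent copies of $\xi$. Put
$$S=\tfrac12(G+G^T),\qquad A=\tfrac12(G-G^T),\qquad t^*(G)=\min\{t:G+tI\in\mathcal P_0\}.$$
Then $G+tI$ is a $\mathcal P$-matrix for $t>t^*(G)$, and is not sufficient for $t<t^*(G)$. Let $\tau_n$ be a median of $t^*(G)$.

**Definition 2.2** An $n\times n$ matrix is *$(\beta,\varepsilon)$-flat* if every submatrix with at most $\beta n$ rows and at most $\beta n$ columns has norm at most $\varepsilon$.

We need the following standard facts.

**(F1)** W.h.p. $\|G\|\le3$ [1]. For every $\varepsilon>0$, there is $\beta>0$ such that $G$ is $(\beta,\varepsilon)$-flat w.h.p. Indeed, $\mathbb P(|u^TGv|>s)\le2e^{-cs^2n}$ for unit vectors $u,v$. Take a union bound over $1/4$-nets of the unit vectors on each support of size $\lfloor\beta n\rfloor$. These contain at most $(9e/\beta)^{\beta n}$ points in total.

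**(F2)** The extreme eigenvalues of $S$ converge to $\pm\sqrt2$ in probability. If $\mu_{sc}$ is the semicircle law on $[-\sqrt2,\sqrt2]$ and $f$ is continuous, then $\max_i|f(S)_{ii}-\int f\,d\mu_{sc}|\to0$ in probability. This follows from the local semicircle law [11].

**(F3)** Condition on the diagonal of $G$ and on the unordered pairs $\{G_{ij},G_{ji}\}$. Then $S$ and all $|A_{ij}|$ are fixed, and the signs of the entries of $A$ above the diagonal are independent and uniform.

The concentration inequalities used below can be found in [5, 14].

## 3 Properties of Random Sufficient Matrices

We measure how far $M$ is from reversing the sign of a vector by
$$\delta(M)=\min\{\|Mx-z\|:\ \|x\|=1,\ x\circ z\le0\}.$$
This quantity plays a role similar to the constant of Mathias and Pang [16]. Equivalently, $\delta(M)=\min_{\|x\|=1}\|r(x)\|$, where
$$r_i(x)=\big(\operatorname{sgn}(x_i)(Mx)_i\big)_+,\qquad\operatorname{sgn}0=0.$$
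Thus $\delta(M)>0$ exactly when $M\in\mathcal P$, and $\delta(M+tI)$ is nondecreasing in $t$. Also, $\delta(M)$ is at most $|M_{11}|$ and at most the least singular value of $M$.

**Lemma 3.1** *If $M\in\mathcal P$, then $\hat\kappa(M)\le4\,(\|M\|/\delta(M))^3$.*

*Proof* Put $L=\|M\|$, $\delta=\delta(M)$ and $K=4L^2/\delta$. For a unit vector $x$, let $\mathcal B=\{i:r_i(x)>K|x_i|\}$. Then $\|x_{\mathcal B}\|\le L/K\le1/4$, so
$$\tfrac34\delta\le\|r(x-x_{\mathcal B})\|\le\Big(\sum_{i\notin\mathcal B}r_i(x)^2\Big)^{1/2}+\frac{L^2}K.$$
Hence $\sum_i|x_i|r_i(x)\ge\delta^2/(4K)=\delta^3/(16L^2)$. The left-hand side is the sum in (1), and $x^TMx\ge-L$. □

### 3.1 The Handicap of Flat Matrices

A margin on the diagonal does not bound the handicap in general. For example, the bidiagonal matrix with diagonal entries 1 and subdiagonal entries $-2$ has exponential handicap, yet it remains in $\mathcal P_0$ after subtracting $I$. The next theorem is deterministic, and shows that flatness excludes this behavior.

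**Theorem 3.1** *For all $\varepsilon,\beta\in(0,1)$ and $L\ge1$, there is $\eta>0$ with the following property. Let $G$ be any $(\beta,\varepsilon/4)$-flat matrix with $\|G\|\le L$, and let $\varepsilon\le t\le L$. If $G+(t-\varepsilon)I\in\mathcal P_0$, then $\delta(G+tI)\ge\eta$.*

*Proof* Put
$$\gamma=\frac{\varepsilon^2\sqrt\beta}{50L^2},\qquad K=\lceil\gamma^{-2}\rceil,\qquad\eta=\gamma^K.$$
Let $r$ refer to $G+tI$, and suppose that $\|r(x)\|<\eta$ for a unit vector $x$.

We first remove the small coordinates. One of the $K$ disjoint sets
$$\{i:\gamma^{k+1}\le\sqrt n\,|x_i|<\gamma^k\},\qquad k=0,\dots,K-1,$$
has at most $\gamma^2n$ elements. For this $k$, let $\theta=\gamma^k$, and obtain $y$ from $x$ by setting all coordinates of modulus below $\theta/\sqrt n$ to zero. Then $\|x-y\|\le2\gamma\theta$, and
$$\|r(y)\|\le\eta+4L\gamma\theta\le5L\gamma\theta=:\rho.$$

Next we remove the coordinates with a large residual. This changes the other residuals, so we use a fixed point argument. Let $a=4\rho/\varepsilon\le2/5$. Let $\mathcal C$ be the convex hull of the vectors of norm at most $a$ with at most $\beta n$ nonzero coordinates. For $u\in\mathcal C$, put $w_i=r_i(y)+|(Gu)_i|$ and
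$$F_i(u)=y_i\min\Big\{1,\Big(\frac{2w_i}{\varepsilon|y_i|}-1\Big)_+\Big\},$$
with $F_i(u)=0$ if $y_i=0$. On the support $\mathcal B$ of $F(u)$ we have $|y_i|<2w_i/\varepsilon$. Therefore
$$\theta\sqrt{|\mathcal B|/n}\le\|y_{\mathcal B}\|\le\frac2\varepsilon(\rho+La)\le\frac{10L\rho}{\varepsilon^2}=\theta\sqrt\beta,$$
so $|\mathcal B|\le\beta n$. Flatness now gives $\|(Gu)_{\mathcal B}\|\le\varepsilon a/4=\rho$, whence $\|F(u)\|\le\|y_{\mathcal B}\|\le4\rho/\varepsilon=a$. Thus $F$ maps $\mathcal C$ continuously into itself. By Brouwer's theorem, it has a fixed point $u$.

Let $z=y-u$. This vector is nonzero, because $\|y\|\ge1-2\gamma>a$. If $z_i\ne0$, then $z_i$ has the sign of $y_i$, $|z_i|\le|y_i|$, and $w_i<\varepsilon|y_i|$. Since $t\ge\varepsilon$,
$$\operatorname{sgn}(z_i)\big((G+(t-\varepsilon)I)z\big)_i\le r_i(y)+|(Gu)_i|-\varepsilon|y_i|<0.$$
Hence $G+(t-\varepsilon)I\notin\mathcal P_0$. □

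### 3.2 The Threshold Is Sharp

We return to the random matrix $G$ of Sect. 2.1.

**Theorem 3.2** *For every $\varepsilon\in(0,1)$, there is a constant $K$ such that w.h.p.*
$$|t^*(G)-\tau_n|\le\varepsilon\qquad\text{and}\qquad\hat\kappa(G+tI)\le K\ \text{ for all }t\ge t^*(G)+\varepsilon.$$

*Proof* W.h.p. $G$ has a negative diagonal entry and $\|G\|\le3$, so $0\le t^*(G)\le3$. For $t\ge3$, the handicap is then zero. For $t^*(G)+\varepsilon\le t\le3$, it is bounded by (F1), Theorem 3.1 and Lemma 3.1.

Let $t\in[0,4]$ be deterministic and put $Z=\delta(G+tI)^2$. Take a minimizing pair $(x,z)$, and let $e=(G+tI)x-z$. Replace $\xi_{ij}$ by an independent copy $\xi'_{ij}$, and call the new value $Z_{ij}$. Keeping the same pair gives
$$Z_{ij}-Z\le\frac{2\Lambda|e_ix_j|}{\sqrt n}+\frac{\Lambda^2x_j^2}n,\qquad\Lambda=\max_{i,j}|\xi'_{ij}-\xi_{ij}|.$$
By the Efron–Stein inequality and $Z\le(G_{11}+t)^2$,
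$$\operatorname{Var}Z\le\sum_{i,j}\mathbb E(Z_{ij}-Z)_+^2\le\frac{\mathbb E(8\Lambda^2Z+2\Lambda^4)}n=O\Big(\frac{\log^2n}n\Big).$$

Suppose that $t_n\in[0,3]$, and that $\mathbb P(t^*(G)\le t_n)$ is bounded away from zero along a subsequence. By Theorem 3.1, so is $\mathbb P(\delta(G+(t_n+\varepsilon/2)I)\ge\eta)$ for some $\eta>0$. The variance bound then shows that this $\delta$ is positive w.h.p. Hence $t^*(G)\le t_n+\varepsilon/2$ w.h.p. along the subsequence.

Taking $t_n=\tau_n$ gives the upper bound on $t^*(G)$. If the lower bound failed, taking $t_n=\tau_n-\varepsilon$ would contradict the definition of a median. □

Consequently, at a fixed distance above the threshold, the iteration bounds of IPAs [13] have the same order as for PSD matrices, simultaneously for all right-hand sides. We also record that, by Theorem 3.1, for fixed $t\in(0,3]$,
$$\delta(G+tI)\to0\text{ in probability}\quad\Longrightarrow\quad\liminf\tau_n\ge t.\tag{2}$$

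## 4 Generating Sufficient Matrices

### 4.1 General Entries

The skew-symmetric part of a matrix has no effect on positive semidefiniteness. The next lemma shows that a random skew-symmetric part can nevertheless create sufficiency.

**Lemma 4.1** *Given $L\ge1$ and $a,b,\beta\in(0,1)$, there is $\gamma>0$ such that, for every $\omega>0$ and all sufficiently small $\varepsilon>0$, the following holds. Let $S$ be a fixed symmetric matrix. Let $A$ be skew-symmetric, with fixed moduli and independent uniform signs above the diagonal. Assume that*

1. *$\|S\|\le L$, and the columns of $A$ have norm at most $L$;*
2. *$S_{\mathcal J\mathcal J}\succeq aI$ if $|\mathcal J|\le\beta n$, and $\sum_{i,j\in\mathcal J}|A_{ij}|\ge bn^{3/2}$ if $|\mathcal J|>\beta n$;*
3. *$S\succeq-\varepsilon I$, and at most $\gamma n$ eigenvalues of $S$ are below $\omega$.*

*Then $\mathbb P(\|A\|\le L\text{ and }S+A\notin\mathcal P)\to0$, uniformly over these data.*

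*Proof* Let $\mathcal N=\{x:\|x\|=1,\ x^TSx\le0\}$ and $\theta=a/(4L)$. For $x\in\mathcal N$, the set $\mathcal J=\{i:|x_i|\ge\theta/\sqrt n\}$ has more than $\beta n$ elements. Otherwise we would have $x^TSx\ge a(1-\theta^2)-2L\theta>0$. Define
$$f(x)=\sum_i\min\{|x_i|,n^{-1/2}\}\,\big|((S+A)x)_i\big|.$$
Symmetry of $(Ax)_i$, Khintchine's inequality and the Cauchy–Schwarz inequality give
$$\mathbb Ef(x)\ge\frac{\theta^2}{2n}\sum_{i\in\mathcal J}\Big(\sum_{j\in\mathcal J}A_{ij}^2\Big)^{1/2}\ge\frac{\theta^2b}2=:4\mu.$$
As a function of the signs, $f(x)$ is convex, with Lipschitz constant at most
$$\Big(\frac2n\sum_{i,j}A_{ij}^2x_j^2\Big)^{1/2}\le L\sqrt{2/n}.$$
By Talagrand's inequality, $\mathbb P(f(x)<2\mu)\le Ce^{-cn}$, where $c,C>0$ depend only on $\mu$ and $L$.

Put $\zeta=\mu/(4L)$. Choose $\gamma$ with $\gamma\log(5/\zeta)\le c/2$, and let $\varepsilon\le\min\{\mu/2,\ \omega\zeta^2/16\}$. Let $\mathcal V$ be the span of the eigenvectors with eigenvalues below $\omega$. Every point of $\mathcal N$ is within $\sqrt{\varepsilon/\omega}\le\zeta/4$ of $\mathcal V$. A maximal $\zeta$-separated subset of $\mathcal N$ therefore projects to a $\zeta/2$-separated subset of the unit ball of $\mathcal V$, and has at most $(5/\zeta)^{\gamma n}$ points. W.h.p. $f\ge2\mu$ at all these points. If $\|A\|\le L$, then $f$ is $4L$-Lipschitz on the unit sphere, so $f\ge\mu$ on $\mathcal N$.

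On the other hand, a unit vector with $x\circ(S+A)x\le0$ belongs to $\mathcal N$ and satisfies $f(x)\le-x^TSx\le\varepsilon<\mu$. So there is no such vector. □

**Theorem 4.1** *For every centered subgaussian $\xi$ of variance 1,*
$$1\le\liminf\tau_n\le\limsup\tau_n<\sqrt2.$$
*For every fixed $t\in[0,\sqrt2)$, there is $c>0$ such that $\hat\kappa^\star(G+tI)\ge c$ w.h.p. For fixed $t>\sqrt2$, the matrix $G+tI$ is positive definite w.h.p.*

*Proof* By the circular law [18], the distance from $-1$ to the spectrum of $G$ tends to zero in probability. So does the least singular value of $G+I$, and (2) gives the lower bound.

For the upper bound, condition as in (F3), and apply Lemma 4.1 to $S+tI$ and $A$, where $1\le t\le\sqrt2$. By (F1), Assumption 1 and the first part of Assumption 2 hold w.h.p. with $L=5$, $a=1/2$ and some $\beta$. For small $b$, the second part fails for a given $\mathcal J$ with probability $e^{-\Omega(n^2)}$, by the Chernoff bound. Hence w.h.p. it holds for all $\mathcal J$.

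Take $\gamma$ from the lemma and $\omega$ with $\mu_{sc}([-\sqrt2,-\sqrt2+2\omega])<\gamma$. Then take a sufficiently small $\varepsilon\le\min\{\omega,1/2\}$. By (F2), Assumption 3 holds w.h.p. for $t=\sqrt2-\varepsilon/2$. Thus $\limsup\tau_n\le\sqrt2-\varepsilon/2$.

To bound $\hat\kappa^\star$, we use a quantitative form of the obstruction of Barker, Berman and Plemmons [3]. Let $M=G+tI$, $f(\lambda)=(-t-\lambda)_+$ and $X=f(S)\succeq0$. Then
$$(MX)_{ii}=-(f(S)^2)_{ii}+(AX)_{ii}.$$
By (F2), the first term tends to $-c_0=-\int f^2d\mu_{sc}<0$, uniformly in $i$. W.h.p. $\|X\|\le3$ and $\max|A_{ij}|=O(\sqrt{\log n/n})$. By (F3) and Hoeffding's inequality, the second term tends to zero uniformly in $i$.

Fix $G$ with $\|G\|\le3$ and $(MX)_{ii}\le-c_0/2$ for all $i$. For $x\sim N(0,X)$ we have
$$\mathbb E\,x_i(Mx)_i\le-c_0/2,\qquad\mathbb E|x_i(Mx)_i|\le\|M\|\|X\|\le15.$$
Averaging (1) for any $DM$ gives $\hat\kappa(DM)\ge c_0/120$. The last statement follows from (F2). □

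### 4.2 Gaussian Entries

Here $\xi$ is standard normal. Let $g,h$ be independent $N(0,I/n)$ vectors. For a nonempty compact set $\mathcal K\subset\mathbb R^n\times\mathbb R^n$, put
$$\Phi=\min_{(x,w)\in\mathcal K}\|Gx-w\|,\qquad\phi=\min_{(x,w)\in\mathcal K}\Big(\big\|\,\|x\|g-w\big\|-h^Tx\Big)_+.$$
The Gaussian min-max theorem [12, 19] gives, for every $c$,
$$\mathbb P(\Phi<c)\le2\,\mathbb P(\phi\le c),\qquad\text{and, if $\mathcal K$ is convex,}\qquad\mathbb P(\Phi>c)\le2\,\mathbb P(\phi\ge c).\tag{3}$$
To obtain this form, write the norm as a maximum over the unit ball, apply the theorem to the variable $(x,\epsilon w)$, and let $\epsilon\to0$.

Since $G$ and $-G$ have the same law, we may work with
$$\delta(tI-G)=\min\{\|Gx-w\|:\ \|x\|=1,\ x\circ w\ge t\,x\circ x\}.\tag{4}$$

**Theorem 4.2** *For Gaussian entries, $1.02\le\liminf\tau_n\le\limsup\tau_n\le1.3$. Moreover, $\delta(G+1.3I)\ge0.008$ w.h.p.*

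*Proof* *Upper bound.* Let $t=1.3$. For real numbers $g,h,\lambda,x,w$ with $xw\ge tx^2$, we claim that
$$2\lambda hx+(t^2-t)x^2-(g-w)^2\le(Q_\lambda)_+,\qquad Q_\lambda=\frac{(tg+\lambda h)^2}t-g^2.\tag{5}$$
The left-hand side is convex in $x$, which lies between $0$ and $w/t$. At $x=0$ it is nonpositive. At $x=w/t$ it equals $2(tg+\lambda h)x-tx^2-g^2\le Q_\lambda$. This proves (5).

The quadratic form $Q_\lambda$ has trace $T=t-1+\lambda^2/t$ and determinant $-p^2$, where $p=\lambda/\sqrt t$. For independent standard normal arguments and $\lambda>0$, integration in polar coordinates gives
$$\mathbb E(Q_\lambda)_+=\frac T2+\frac T\pi\arctan\frac T{2p}+\frac{2p}\pi.$$
For $\lambda=0$, the expectation is $t-1$. The function $\Psi(\lambda)=t^2-t+\lambda^2-\mathbb E(Q_\lambda)_+$ has the following lower bounds.

| $\lambda$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $\Psi(\lambda)\ge$ | $0.090$ | $0.064$ | $0.034$ | $0.048$ | $0.110$ |

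Let $\mathcal K$ be the feasible set of (4) with the additional constraint $\|w\|\le8$. If $\|G\|\le3$, this does not change the minimum. Apply (5) to the coordinates of $\sqrt n\,(g,h,x,w)$ and average. With $m=h^Tx$, the law of large numbers gives, uniformly on $\mathcal K$ and for the five values of $\lambda$,
$$\|g-w\|^2\ge m^2-(m-\lambda)^2+\Psi(\lambda)-o(1).$$
If $m<0$, the choice $\lambda=0$ gives $\|g-w\|\ge0.29$. Otherwise $0\le m\le1+o(1)$, and the nearest $\lambda$ gives $\|g-w\|^2\ge m^2+0.018$. In both cases $\|g-w\|-m>0.0085$. Now apply (3).

*Lower bound.* Let $t=1.02$. We select an orthant using an approximate eigenvector, and then apply the convex part of (3).

Fix a large integer $m$ and a unit vector $v_0$. Recursively put $g_{k+1}=Gv_k$, and let $v_{k+1}$ be the normalized component of $g_{k+1}$ orthogonal to $v_0,\dots,v_k$. The vectors $g_1,\dots,g_{m+1}$ are independent $N(0,I/n)$, and $\|v_k-g_k\|\to0$ in probability. Conditionally on them, $G$ agrees with an independent copy $G'$ on the orthogonal complement of $\mathcal E=\operatorname{span}(v_0,\dots,v_m)$. The vector
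$$u=(g_1+\dots+g_m)/\sqrt m\in\mathcal E$$
is $N(0,I/n)$, and $\|Gu-u\|\le2/\sqrt m$ w.h.p. Let $s=\operatorname{sgn}u$, and let $P$ be the orthogonal projection onto $\mathcal E$.

Let $U$ be the modulus of a standard normal variable, and let $Z_1,Z_2$ be standard normal, all independent. For $v>0$, polar coordinates give
$$J(p,v):=\mathbb E(pU+vZ_1)_+^2=(p^2+v^2)\Big(\frac12+\frac1\pi\arctan\frac pv\Big)+\frac{pv}\pi.$$
Put $Y=(U+0.3Z_1+0.4Z_2)_+$ and $\theta=\arctan\frac12$. Then
$$b:=\mathbb EYU=1+\frac{1/2-\theta}\pi\approx1.01157,\qquad\nu^2:=\mathbb E(Y-bU)^2=J(1,\tfrac12)-b^2\approx0.20140,$$
and $\mathbb EYZ_2=0.4(1-\theta/\pi)>0.3409$. Splitting according to whether $Y>0$, we obtain
$$\mathbb E(tY-bU-\nu Z_1)_+^2\le J\Big(t-b,\sqrt{(0.3t-\nu)^2+0.16t^2}\Big)+J(-b,\nu)<0.0959+0.0184<(\mathbb EYZ_2)^2.\tag{6}$$

Let $\mathcal K$ be the convex set of pairs $(z,w)$ with
$$\|z\|,\|w\|\le10,\qquad\|Pz\|\le m^{-1/2},\qquad s\circ(bu+w)\ge t\,s\circ(bu+z)\ge0.$$
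In coordinate $i$, substitute $(U,Z_1,Z_2)=\sqrt n\,s_i(u_i,g_i,h_i)$, where $g,h$ are the auxiliary vectors of (3). Define
$$\sqrt n\,z_i=s_i(Y-bU),\qquad\sqrt n\,w_i=s_i\max\{\nu Z_1,\ tY-bU\}.$$
We have $z^Tu\to0$ by the choice of $b$, and $z^Tv_0\to0$ by symmetry. The vectors $g_k-u/\sqrt m$ for $k\le m$ are independent of $z$. Hence $\|Pz\|\to0$, and $(z,w)\in\mathcal K$ w.h.p. By (6) and the law of large numbers, $\phi=0$ w.h.p.

By (3), applied conditionally to $G'$, w.h.p. some $(z,w)\in\mathcal K$ satisfies $\|G'z-w\|\le m^{-1/2}$. Then $x=bu+z$ has $\|x\|\ge\|Px\|\ge1/2$, and
$$\|Gx-(bu+w)\|\le b\|Gu-u\|+\|(G-G')Pz\|+m^{-1/2}\le10m^{-1/2}.$$
By (4), $\delta(tI-G)\le20m^{-1/2}$ w.h.p. Since $m$ is arbitrary, (2) completes the proof. □

The spectral radius of $G$ tends to 1 [1]. In the Gaussian case, the threshold therefore differs from the spectral edges of both $G$ and $S$. Since $|\delta(M)-\delta(M')|\le\|M-M'\|$, the sufficiency of $G+1.3I$ also survives all rounding errors of norm below $0.008$.

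### 4.3 Large Optimized Handicap

A low-rank version of the model has an explicit threshold, and allows us to make the optimized handicap large.

**Theorem 4.3** *Let $k/\log n\to\infty$ and $k^2/n\to0$. Let $U,V$ be independent $n\times k$ standard Gaussian matrices, and let $M=tI+UV^T/n$ with fixed $t>0$. W.h.p., $M\notin\mathcal P_0$ if $t<1/\pi$, and $M\in\mathcal P$ if $t>1/\pi$. There is an absolute constant $c>0$ such that, for $1/\pi<t\le2/\pi$, w.h.p.*
$$1+4\hat\kappa^\star(M)\ge\frac c{\sqrt{\pi t-1}}.$$

*Proof* Let $u_i^T,v_i^T$ be the rows of $U,V$. The minor $\det M_{\mathcal J\mathcal J}$ has the sign of $\det B_{\mathcal J}$, where
$$B_{\mathcal J}=tI+\frac1n\sum_{i\in\mathcal J}v_iu_i^T.$$
For a unit vector $y\in\mathbb R^k$, the average of the numbers $((u_i^Ty)(v_i^Ty))_-$ has mean $1/\pi$. As a function of $y$, it has Lipschitz constant at most $2\|U\|\|V\|/n$, which is bounded w.h.p. Bernstein's inequality and a net of size $e^{o(n)}$ show that it converges to $1/\pi$ uniformly in $y$. So for $t>1/\pi$, all $B_{\mathcal J}$ are positive definite w.h.p.

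For $\mathcal J=\{i:U_{i1}V_{i1}<0\}$, the matrix $B_{\mathcal J}$ has mean $\operatorname{diag}(t-1/\pi,t,\dots,t)$. Its expected squared Frobenius distance from the mean is $O(k^2/n)$. So for $t<1/\pi$, its determinant is negative w.h.p.

Now put $\rho=\sqrt{\pi t-1}\le1$ and
$$\psi(g,h)=\begin{cases}1/(2t)&\text{if }|h|\le\rho|g|,\\ \pi(1+\rho^2)&\text{if }|h|>\rho|g|\text{ and }gh<0,\\ 0&\text{otherwise.}\end{cases}$$
For independent standard normal $g,h$, polar coordinates give $\mathbb E\,gh\psi=-1$. They also show that $R=g^2\psi(t\psi-1)$ satisfies $\mathbb ER_-\ge c_1\rho$ and $\mathbb ER_+\le c_2\rho^2$, with absolute constants $c_1,c_2>0$.

Choose $y$ uniformly on the unit sphere, and put $g_i=u_i^Ty$, $h_i=v_i^Ty$ and $x_i=g_i\psi(g_i,h_i)$. For fixed $y$, the vector $e=V^Tx/n+y$ is centered, with $\mathbb E\|e\|^2=O(k/n)$. Moreover,
$$x_i(Mx)_i=R(g_i,h_i)+x_i\,u_i^Te.$$
W.h.p. over $U,V$, the Gram matrices of all pairs $(u_i,v_i)/\sqrt k$ are $I+o(1)$. By Markov's inequality, also $k\,\mathbb E_y\|e\|^2=o(1)$. For such $U,V$, the law of $(g_i,h_i)$ converges to the standard normal law, uniformly in $i$ and with bounded fourth moments. Hence $\mathbb E_y(x_i(Mx)_i)_\pm=\mathbb ER_\pm+o(1)$ uniformly in $i$.

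Averaging (1) for any $DM$ over $y$ yields $(1+4\hat\kappa(DM))(c_2\rho^2+o(1))\ge c_1\rho-o(1)$. □

### 4.4 Almost All Sufficient Matrices Lie Outside $\mathcal H$

Since $\mathcal H$ and $\mathcal P_*$ are cones, their Gaussian measures equal their normalized solid angles.

**Theorem 4.4** *There is $c>0$ such that, for Gaussian $G$ and all large $n$,*
$$\mathbb P(G\in\mathcal H)\le e^{-cn^2}\,\mathbb P(G\in\mathcal P_*).$$

*Proof* Let $p(s)=\mathbb P(S\succeq-sI)$. This function is log-concave by Prékopa's theorem, and $p(2)\to1$. The likelihood ratio of $G+2I$ with respect to $G$ has second moment $e^{4n^2}$. So $p(0)\ge e^{-4n^2}/4$ for large $n$, by the Cauchy–Schwarz inequality.

The spectral distribution of $S$ obeys a large deviation principle at speed $n^2$ [4]. Its rate function is good, vanishes only at $\mu_{sc}$, and is infinite on measures with an atom. This has two consequences. First, $p(1)\le e^{-c_1n^2}$ for some $c_1>0$. Second, for every $\gamma>0$ there is $\omega(\gamma)\in(0,1)$ such that, with probability at least $1-e^{-5n^2}$, at most $\gamma n$ eigenvalues lie in $[-\omega(\gamma),\omega(\gamma)]$.

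*Step 1: $\mathbb P(G\in\mathcal P)\ge p(\varepsilon)/2$ for some fixed $\varepsilon\in(0,1)$.* Condition on $S\succeq-\varepsilon I$, where $\varepsilon\le\omega(1/2)/4$. This does not affect $A$. Events of probability $O(e^{-5n^2})$ remain negligible, so w.h.p. $\omega(1/2)/4\le\operatorname{tr}S/n\le4$.

The conditional law is a Gaussian measure restricted to a convex set, so it retains Gaussian concentration with the same constant [14]. By orthogonal invariance, its mean is $mI$ for some $m$. By concentration, $\omega(1/2)/5\le m\le5$. The net argument of (F1) now applies to $S-mI$. It shows that Assumptions 1 and 2 of Lemma 4.1 hold w.h.p., with $a=\omega(1/2)/10$ and with $L,b,\beta$ independent of $\varepsilon$. Take $\gamma$ from the lemma, $\omega=\omega(\gamma)$, and a sufficiently small $\varepsilon\le\omega$. Then Assumption 3 also holds w.h.p., and the lemma applies.

*Step 2: few rescalings suffice.* Suppose that $G\in\mathcal H$ and $\max|G_{ij}|\le n$. Then $B(\lambda)=(e^{\lambda_i-\lambda_j}G_{ij})$ is PSD for some $\lambda\in\mathbb R^n$. For $\lambda_i\ge\lambda_j$ we have $|B_{ji}|\le n$ and $|B_{ij}+B_{ji}|\le2n$. Thus all entries of $B(\lambda)$ have modulus at most $3n$.

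Sort the $\lambda_i$, and shorten every gap exceeding $3\log n$ to that length. Translate the result to a vector $\lambda'$ with least coordinate zero, and put $\mu=\lambda-\lambda'$. Then
$$B(\lambda')_{ij}=B(\lambda)_{ij}\,e^{-|\mu_i-\mu_j|}+O(n^{-2}).$$
Indeed, the two sides agree exactly if $\lambda_i\ge\lambda_j$ or $\mu_i=\mu_j$. Otherwise both entries have modulus at most $n^{-2}$. The matrix $(e^{-|\mu_i-\mu_j|})$ is symmetric and PSD. By the Schur product theorem, $B(\lambda')+O(1/n)I$ is PSD. Rounding $\lambda'$ to multiples of $n^{-3}$ preserves this conclusion. So $B(\lambda'')+\frac\varepsilon2I$ is PSD for some $\lambda''$ in a fixed set of size $e^{O(n\log n)}$.

*Step 3: no rescaling is better than the identity.* For fixed $\lambda$, the symmetric part of $B(\lambda)$ has independent Gaussian entries on and above the diagonal. The off-diagonal variances are $\cosh(2\lambda_i-2\lambda_j)/(2n)\ge1/(2n)$. So it has the law of $S+N$, where $N$ is an independent symmetric matrix with zero diagonal.

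As a function of a fixed $N$, the probability $\mathbb P(S+N\succeq-\frac\varepsilon2I)$ is log-concave. It is invariant under conjugating $N$ by diagonal sign matrices. These conjugates average to zero, so the probability is at most $p(\varepsilon/2)$.

Steps 2 and 3 give
$$\mathbb P(G\in\mathcal H)\le e^{O(n\log n)}p(\varepsilon/2)+e^{-n^3/3}.$$
By log-concavity,
$$\log\frac{p(\varepsilon)}{p(\varepsilon/2)}\ge\frac\varepsilon2\log\frac{p(2)}{p(1)}\ge\frac\varepsilon2(c_1n^2-1).$$
Together with Step 1 and the lower bound on $p(0)$, this proves the theorem. □

## 5 Testing Sufficiency

A *sound test* is an algorithm that accepts only sufficient matrices, but may reject some of them. Testing positive semidefiniteness is sound, and accepts $G+tI$ w.h.p. for $t>\sqrt2$. We show that, for Gaussian entries, any improvement of this constant would solve a problem that is believed to be hard.

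Fix $\alpha\in(0,1/2)$ and $\sigma\in(0,1)$, and let $k=\lfloor\alpha n\rfloor$. In the *negatively spiked Wishart problem*, we observe $2n-k$ independent vectors in $\mathbb R^{2n}$. In the null case, they are $N(0,I)$. In the planted case, they are $N(0,I-(1-\sigma^2)zz^T)$, for a hidden uniform $z\in\{\pm1/\sqrt{2n}\}^{2n}$.

**Hypothesis (W)** For no fixed $\alpha,\sigma$ can a randomized polynomial time algorithm distinguish the two cases with error probability tending to zero.

This hypothesis is unproved. Bandeira, Kunisky and Wein [2] support it by a lower bound for low-degree polynomials, and use it for the Sherrington–Kirkpatrick model. As there, algorithms work with real numbers and may use Gaussian samples and spectral decompositions. The following reduction is unconditional.

**Theorem 5.1** *For every $t\in[0,\sqrt2)$, there are $\alpha,\sigma$ and a randomized polynomial time map from the observations to a matrix $G$ with the following properties. In the null case, $G$ has independent $N(0,1/n)$ entries. In the planted case, $G+tI\notin\mathcal P_0$ w.h.p.*

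*Consequently, under (W), no sound polynomial time test accepts the Gaussian matrix $G+tI$ w.h.p.*

*Proof* We use concentration on the orthogonal group [14]. Let $R$ be a uniform rotation of a subspace $\mathcal E\subset\mathbb R^d$ of codimension at most 2. If $\|B\|\le3$ and $u,v\in\mathcal E$ have norm at most 1, then
$$\mathbb P\Big(\Big|(Ru)^TBRv-\frac{\operatorname{tr}B}d\,u^Tv\Big|>s\Big)\le Ce^{-cs^2d}.\tag{7}$$
By a net argument, the compression of $B$ to a uniform subspace of $\mathcal E$ of dimension $O(\alpha d)$ is w.h.p. within $O(\sqrt\alpha)$ of $(\operatorname{tr}B/d)I$.

*The map.* Let $\mathcal W$ be the $k$-dimensional orthogonal complement of the observations. Let the columns of $F=\binom{F_1}{F_2}$ be a uniform orthonormal basis of $\mathcal W$, where $F_1,F_2$ have $n$ rows each. Independently, sample a Gaussian matrix $G_0=S_0+A_0$. Let the columns of $X$ be orthonormal eigenvectors for the $k$ least eigenvalues of $S_0$. Define the $n\times2k$ matrices
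$$H=[\,F_1+F_2,\ F_1-F_2\,],\qquad K=[\,X,\ \sqrt2A_0X\,].$$
Let $\tilde H,\tilde K$ be their polar factors, which have orthonormal columns. Choose an orthogonal $Q$ uniformly subject to $Q\tilde K=\tilde H$, and output $G=QG_0Q^T$.

In the null case, $\tilde H$ is a uniform orthonormal frame independent of $G_0$. Hence $Q$ is uniform and independent of $G_0$, and $G$ has the same law as $G_0$.

*The planted case.* Condition on $z=\binom{z_1}{z_2}$, and put $x=z_1+z_2$ and $x'=z_1-z_2$. The key observation is that
$$x\circ x'=0.$$
For almost all $z$ in the sense of high probability, both vectors have norm $1+o(1)$. Below, $\approx$ denotes an error in norm that is w.h.p. smaller than any prescribed constant, provided that $\alpha$ and then $\sigma$ are chosen small enough.

Let $Y$ have the observations as its rows. W.h.p. $\|Yz\|=O(\sigma\sqrt n)$. The least singular value of $Y$ is at least that of its standard Gaussian restriction to $z^\perp$, which is $\Omega(\alpha\sqrt n)$ w.h.p. [1]. Hence $\operatorname{dist}(z,\mathcal W)=O(\sigma/\alpha)$. For $y=F^Tz$ this gives
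$$H\binom y0\approx x,\qquad H\binom0y\approx x'.$$

The space $\mathcal W$ is the orthogonal sum of $\mathcal W\cap z^\perp$ and the line through the projection of $z$. The first summand is a uniform $(k-1)$-dimensional subspace of $z^\perp$. The four blocks of $H^TH$ have the form $F^TBF$ with fixed matrices $B$ of norm 2. For the diagonal blocks, $\operatorname{tr}B/(2n)=1$ and $z^TBz=1+o(1)$. For the off-diagonal blocks, both quantities vanish. The projections of $Bz$ and $B^Tz$ onto $\mathcal W\cap z^\perp$ have norm $O(\sqrt\alpha)$ w.h.p. Together with (7), this shows that $H^TH\approx I$, so $\tilde H\approx H$.

Since $A_0$ is independent of $X$ and orthogonally invariant, we also have $K^TK\approx I$, so $\tilde K\approx K$. By (F2), $S_0X\approx-\sqrt2X$. Consequently $x\approx QXy$ and
$$Gx\approx Q(S_0+A_0)Xy\approx-\sqrt2\,x+x'/\sqrt2.$$
As $x\circ x'=0$, we conclude that $\delta(G+\sqrt2I)\approx0$.

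It remains to check flatness. Put $\varepsilon=\min\{\sqrt2-t,1/2\}$. W.h.p. $\|G\|=\|G_0\|\le3$ and $\operatorname{tr}G/n=o(1)$. The law of $G$ is invariant under conjugation by rotations fixing $x$ and $x'$. A unit vector with at most $\beta n$ nonzero coordinates has a component of norm $O(\sqrt\beta)$ in $\operatorname{span}(x,x')$. Apply (7) to the remaining components, with the union bound of (F1). It follows that $G$ is $(\beta,\varepsilon/4)$-flat w.h.p., with $\beta$ depending only on $\varepsilon$.

Take $\eta$ from Theorem 3.1 with $L=3$, and choose $\alpha,\sigma$ so that $\delta(G+\sqrt2I)<\eta$ w.h.p. Then $G+(\sqrt2-\varepsilon)I\notin\mathcal P_0$, and hence $G+tI\notin\mathcal P_0$. A sound test that accepts w.h.p. in the null case would thus distinguish the two cases. □

## 6 Conclusion

Shifted random matrices become sufficient strictly before they can be rescaled to PSD matrices. This gives a simple source of large dense sufficient matrices outside $\mathcal H$, with integer entries if desired. For independent entries, the handicap stays bounded at a fixed distance above the threshold. The low-rank model provides optimized handicap above any prescribed constant. Theorem 4.4 shows that the known construction rules, started inside $\mathcal H$, reach only a negligible part of the sufficient cone. Under Hypothesis (W), the Gaussian matrices with $1.3\le t<\sqrt2$ are easy to generate but hard to certify.

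All the probabilistic statements are asymptotic, and we have not estimated the order from which they become reliable. We have not determined the exact threshold for independent entries. It remains open whether $\tau_n$ converges, whether a limit would depend on the entry distribution, and how the handicap behaves as the shift decreases to the threshold.
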